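\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\net}{\mathfrak{g}}
\newcommand{\act}{\mathfrak{f}}
\newcommand{\reg}{\mathfrak{h}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\V}{\boldsymbol{V}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\ball}{\mathcal{A}_{\reg}}
\newcommand{\err}{\operatorname{err}}

\title{Cardinality Sparsity: A Short Proof of the\\ Prediction Guarantee for Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
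\maketitle

\begin{abstract}
Statistical guarantees for regularized neural networks usually rest on empirical-process theory. An example is the main theorem of Mohaddes and Lederer, an oracle inequality for a family of regularizers that covers both standard and cardinality sparsity. In this paper, we give a short, self-contained proof of that theorem. We write the weights in binary, record their digits as words, and take one union bound over all words. The only other probabilistic tool is Markov's inequality. The argument also yields a stronger result: it holds for every sample size $n$, has explicit constants, and replaces the rate $\sqrt{\log P}\,\log n/\sqrt n$ for networks with $P$ parameters by $\sqrt{\log(Pn)/n}$.
\end{abstract}

\section{Introduction}

Neural networks often have more parameters than there are observations. Regularization can make accurate prediction possible nonetheless, and oracle inequalities quantify this effect. \citet{TXL} and \citet{Led} proved such inequalities for $\ell_1$-type regularizers. \citet[Theorem~1]{ML} extended the first of these results to a larger family, which includes a regularizer that favors weight matrices with few distinct values.

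The difficult step is to bound the correlation between the noise and the network, uniformly over the unit ball of the regularizer. The proof of \citet{ML} imports a covering-number estimate for the $\ell_1$-ball and evaluates a truncated Dudley integral. It then tunes the parameters of a deviation inequality for empirical processes \citep[Corollary~8.3]{vdG00} and controls the empirical noise variance by a further concentration bound.

Other routes can be assembled from general theorems. \citet{vdG13} removed superfluous factors $\log n$ from $\ell_1$-penalized estimation by means of the majorizing-measure theorem \citep{Tal}, which compares sub-Gaussian processes with Gaussian ones. Such comparisons now have much shorter proofs \citep{vH25,ST}. One could also combine symmetrization, the vector contraction of \citet{Mau16}, and a concentration inequality for unbounded variables \citep{MP}. However, these routes first need a comparison theorem and then a bound for the comparison process. The layerwise peeling of \citet{GRS} requires activations that act coordinatewise, which is not assumed here.

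This paper bounds the supremum directly. The idea is visible in a small example:
\begin{equation*}
\Bigl(\frac58,-\frac14,\frac18\Bigr)~=~\frac12\,(1,0,0)+\frac14\,(0,-1,0)+\frac18\,(1,0,1).
\end{equation*}
Listing the signed positions of the nonzero digits, with a separator after each binary place, gives the seven-letter word
\begin{equation*}
{+1}\quad|\quad{-2}\quad|\quad{+1}\quad{+3}\quad|\,.
\end{equation*}
In dimension $P$, there are at most $(2P+1)^N$ words of length $N$. If the first $k$ places take $N$ letters, the $k$th place moves the vector by at most $2^{-k}\sqrt N$. After a union bound, this move changes the correlation with the noise by at most a multiple of $2^{-k}N\sqrt{\log P}$. The numbers $2^{-k}N$ sum to at most $4$ for every vector in the unit $\ell_1$-ball, because the $\ell_1$-norm is itself a weighted count of nonzero digits.

The paper makes three contributions:
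\begin{itemize}
\item It proves the theorem of \citet{ML} in full generality, without metric entropy, symmetrization, comparison theorems, or concentration inequalities for suprema.
\item It improves the rate and covers all sample sizes and confidence levels.
\item It makes the original condition that $n$ be large explicit and shows that this condition cannot be dropped.
\end{itemize}

Several ingredients are not new. The estimator, the Lipschitz bound, and the reduction to the effective noise come from \citet{TXL}, and the comparison of the regularizer with the $\ell_1$-norm comes from \citet{ML}. We reprove what we use. Summing increments along successive approximations is Kolmogorov's chaining. Letting the cost of a step depend on the point is the idea of generic chaining \citep{Tal}, and its reading in terms of code lengths is due to \citet{Mau10} and \citet{CR}. Dyadic decompositions into sign vectors are familiar from, for example, \citet{BL}. Finally, the statement of our maximal inequality (Proposition~\ref{prop:max}) is known up to constants from Talagrand's theory; see \citet{vH18} for a geometric treatment of $\ell_1$-balls. Our contribution is its proof by counting binary digits, which we have not seen elsewhere, and the resulting proof of the prediction guarantee.

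Section~\ref{sec:deep} describes the framework and states the guarantees. Appendix~\ref{app:tech} collects four technical results, and Appendix~\ref{app:proofs} contains all proofs. None of the proofs relies on a cited result.

\section{Cardinality Sparsity in Deep Learning}\label{sec:deep}

We first fix the model and the regularizers, both as in \citet{ML}. We then state the guarantees and discuss their conditions.

\subsection{Deep Learning Framework}

The data satisfy
\begin{equation*}
y_i~=~\net[\x_i]+u_i,\qquad i\in\{1,\dots,n\},
\end{equation*}
with fixed inputs $\x_i\in\R^d$ and an arbitrary function $\net:\R^d\to\R$. The noise variables are independent and centered, and there are $K,\gamma\in(0,\infty)$ with
\begin{equation}\label{eq:noise}
\max_i K^2\bigl(\E e^{u_i^2/K^2}-1\bigr)~\le~\gamma^2.
\end{equation}
We set $\sigma:=\max\{K,\gamma\}$ and $\norm{\x}_n:=(\sum_i\norm{\x_i}_2^2/n)^{1/2}$.

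A network with $L\ge1$ hidden layers has the form
\begin{equation*}
\net_\Theta[\x]~:=~\W^L\act^L\bigl[\cdots\W^1\act^1[\W^0\x]\bigr],\qquad\Theta=(\W^L,\dots,\W^0),
\end{equation*}
where $\W^l\in\R^{p_{l+1}\times p_l}$, $p_0=d$, and $p_{L+1}=1$. Each activation $\act^l:\R^{p_l}\to\R^{p_l}$ is $a$-Lipschitz for the Euclidean norm and satisfies $\act^l[sz]=s\act^l[z]$ for $s\ge0$. In particular, $\act^l[0]=0$.

We regard $\Theta$ as a vector in $\R^P$, where $P:=\sum_{l=0}^Lp_{l+1}p_l\ge2$. The norms $\norm{\cdot}_1$ and $\norm{\cdot}_2$ are always taken entrywise, and $B_1:=\{\Theta\in\R^P:\norm{\Theta}_1\le1\}$. The prediction error is given by
\begin{equation*}
\err^2[\kappa\net_\Omega]~:=~\frac1n\sum_{i=1}^n\bigl(\net[\x_i]-\kappa\net_\Omega[\x_i]\bigr)^2.
\end{equation*}

\subsection{A General Statistical Guarantee}

For $l\in\{0,\dots,L\}$, let $\G^l$ be any matrix with $p_{l+1}$ columns, and let $\Pi^l$ be the orthogonal projection onto its kernel. For $\nu>0$, the regularizer and its unit ball are
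\begin{equation*}
\reg[\Theta]~:=~\sum_{l=0}^L\bigl(\norm{\G^l\W^l}_1+\nu\norm{\Pi^l\W^l}_1\bigr),\qquad\ball~:=~\{\Theta:\reg[\Theta]\le1\}.
\end{equation*}
Each $\G^l$ maps $\ker(\G^l)^\perp$ bijectively onto its image, and $M$ denotes the largest $\ell_1\to\ell_1$ norm of the inverses. In other words, $M$ is the smallest nonnegative number such that
\begin{equation}\label{eq:M}
\norm{w}_1~\le~M\norm{\G^lw}_1\qquad\text{for all $l$ and all }w\in\ker(\G^l)^\perp.
\end{equation}
We write $b:=\max\{1,M,1/\nu\}$. \citet{ML} work with $M<1$ and $\nu\ge1/(1-M)$, in which case $b=1$. We do not need these restrictions.

Given a tuning parameter $\lambda\ge0$, the estimator is any
\begin{equation}\label{eq:est}
(\hat\kappa,\hat\Omega)~\in~\operatorname*{arg\,min}_{\kappa\ge0,\ \Omega\in\ball}\biggl\{\frac1n\sum_{i=1}^n\bigl(y_i-\kappa\net_\Omega[\x_i]\bigr)^2+\lambda\kappa\biggr\}.
\end{equation}

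\begin{theorem}[Prediction guarantee for all sample sizes]\label{thm:main}
Let $n\ge1$ and $\delta\in(0,1]$, and suppose that
\begin{equation}\label{eq:lambda}
\lambda~\ge~16\,\sigma\,b^{L+1}\sqrt{L+1}\,\Bigl(\frac{2a}{L}\Bigr)^L\norm{\x}_n\sqrt{\frac{\log(9P/\delta)}{n}}.
\end{equation}
Then, with probability at least $1-\delta$, every solution of \eqref{eq:est} satisfies
\begin{equation}\label{eq:oracle}
\err^2[\hat\kappa\net_{\hat\Omega}]~\le~\inf_{\kappa\ge0,\ \Omega\in\ball}\bigl\{\err^2[\kappa\net_\Omega]+2\lambda\kappa\bigr\}.
\end{equation}
\end{theorem}

The choice $\delta=1/n$ leads to Theorem~1 of \citet{ML}, with its tuning parameter exactly as stated there.

\begin{theorem}[The guarantee of Mohaddes and Lederer]\label{thm:ML}
Let $C:=56\max\{K,\gamma\}$, and suppose that
\begin{equation}\label{eq:lambdaML}
\lambda~\ge~C(M+1)\,a^{2L}\norm{\x}_n^2\Bigl(\frac{\sqrt2}{L}\Bigr)^{2L-1}\sqrt{\log(2P)}\,\frac{\log(2n)}{\sqrt n}.
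\end{equation}
Then \eqref{eq:oracle} holds with probability at least $1-1/n$ once $n$ is large enough that
\begin{equation}\label{eq:large}
a^{2L}\norm{\x}_n^2\log(2n)~\ge~b^{2L+2}L^{2L-1}.
\end{equation}
\end{theorem}

Condition \eqref{eq:large} does not involve $P$, so the widths may grow arbitrarily fast with $n$. In the degenerate case $a\norm{\x}_n=0$, all networks vanish on the data and \eqref{eq:oracle} holds trivially.

Two choices of $\G^l$ are of particular interest. The choice $\G^l=\boldsymbol0$ gives a multiple of the $\ell_1$-norm. Cardinality sparsity, which asks for few distinct values in each column of $\W^l$, corresponds to the difference matrix $\G^l=\A^l$ defined by $\A^lw:=(w_i-w_j)_{i<j}$.

\begin{corollary}[Standard and cardinality sparsity]\label{cor:cases}
Let $\nu\ge1$, and let $\G^l=\boldsymbol0$ or $\G^l=\A^l$ in each layer. Then Theorems~\ref{thm:main} and~\ref{thm:ML} hold with $b=1$.
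\end{corollary}

\subsubsection{Further Insights into the Conditions}

The original theorem leaves the required sample size unspecified. A condition like \eqref{eq:large} is unavoidable, because the threshold \eqref{eq:lambdaML} is quadratic in the scale of the inputs, whereas the correlation between noise and network is linear in it.

\begin{example}[Small inputs]
Take $L=d=p_1=\nu=1$, $\G^l=\boldsymbol0$, the identity activation, $\net=0$, standard normal noise, and $\x_1=\dots=\x_n=\varepsilon_n>0$. Then
\begin{equation*}
\max_{\Omega\in\ball}\frac2n\sum_{i=1}^nu_i\net_\Omega[\x_i]~=~\frac{\varepsilon_n|Z|}{2\sqrt n},\qquad Z:=\frac1{\sqrt n}\sum_{i=1}^nu_i\sim\mathcal N(0,1).
\end{equation*}
If this maximum exceeds $\lambda$, a small $\kappa>0$ improves on the zero function in \eqref{eq:est}. The left side of \eqref{eq:oracle} is then positive, while the right side is zero. With equality in \eqref{eq:lambdaML} for any fixed $C$, this happens whenever $|Z|$ exceeds a constant times $\varepsilon_n\log(2n)$. If $\varepsilon_n^2\log(2n)\to0$, this event has probability $n^{-o(1)}$, which eventually exceeds $1/n$.
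\end{example}

Thus, for a fixed architecture, \eqref{eq:large} has the right dependence on $n$ and $\norm{\x}_n$. We also note that the proofs apply unchanged if $\ball$ is defined by a strict inequality, or if one linear map on $\R^P$ replaces the layerwise matrices.

\appendix

\section{Appendix: Technical Results}\label{app:tech}

\subsubsection*{Maximal Inequality}

The following proposition replaces all of the empirical-process theory in the original proof.

\begin{proposition}[Supremum over the $\ell_1$-ball]\label{prop:max}
Let $(X_\theta)_{\theta\in B_1}$ be a real-valued process with continuous paths and $X_0=0$. Suppose that, for some $D\ge0$,
\begin{equation}\label{eq:incr}
\Prob\bigl(|X_\theta-X_{\theta'}|>Dt\norm{\theta-\theta'}_2\bigr)~\le~2e^{-t^2}\qquad\text{for all }\theta,\theta'\in B_1,\ t>0.
\end{equation}
Then, for every $\delta\in(0,1]$, we have $\sup_{\theta\in B_1}|X_\theta|\le4D\sqrt{\log(9P/\delta)}$ with probability at least $1-\delta$.
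\end{proposition}

\subsubsection*{Regularizer, Networks, and Noise}

Three routine lemmas connect the proposition to our setting.

\begin{lemma}[Relation between $\ball$ and $B_1$]\label{lem:ball}
It holds that $\ball\subset bB_1$.
\end{lemma}

\begin{lemma}[Lipschitz property on $B_1$]\label{lem:lip}
Let $c:=\sqrt{L+1}\,(2a/L)^L$. For all $\Theta,\Gamma\in B_1$ and $\x\in\R^d$,
\begin{equation*}
|\net_\Theta[\x]-\net_\Gamma[\x]|~\le~c\,\norm{\x}_2\norm{\Theta-\Gamma}_2.
\end{equation*}
\end{lemma}

\begin{lemma}[Hoeffding-type bound]\label{lem:tail}
For all $v\in\R^n$ and $t>0$, it holds that $\Prob\bigl(|\sum_iv_iu_i|>2\sigma t\norm{v}_2\bigr)\le2e^{-t^2}$.
\end{lemma}

\section{Appendix: Proofs}\label{app:proofs}

\subsubsection*{Proof of Proposition~\ref{prop:max}}

\begin{proof}
For each $\theta\in B_1$, expand the absolute value of every coordinate in binary, with $1=0.111\ldots$, and give the digits the sign of that coordinate. This yields vectors $s_1,s_2,\ldots\in\{-1,0,1\}^P$ with
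\begin{equation*}
\theta~=~\sum_{k\ge1}2^{-k}s_k,\qquad\sum_{k\ge1}2^{-k}\norm{s_k}_1~=~\norm{\theta}_1~\le~1.
\end{equation*}
The partial sums $\theta^k:=\sum_{j\le k}2^{-j}s_j$ lie in $B_1$, start at $\theta^0=0$, and converge to $\theta$.

Record $(s_1,\dots,s_k)$ as a word: for each vector in turn, list the signed positions of its nonzero entries from left to right, followed by a separator. The alphabet has $2P+1$ letters, and the word has length
\begin{equation*}
N_k~:=~\sum_{j=1}^k\bigl(\norm{s_j}_1+1\bigr).
\end{equation*}
Put $\tau:=\sqrt{\log(9P/\delta)}$ and consider the event
\begin{equation}\label{eq:bad}
|X_{\theta^k}-X_{\theta^{k-1}}|~>~D\tau\,2^{-k}N_k.
\end{equation}
Since $\norm{\theta^k-\theta^{k-1}}_2=2^{-k}\sqrt{\norm{s_k}_1}\le2^{-k}\sqrt{N_k}$, assumption \eqref{eq:incr} with $t=\tau\sqrt{N_k}$ bounds its probability by $2e^{-\tau^2N_k}$.

The word determines $k$, $N_k$, $\theta^{k-1}$, and $\theta^k$, and hence the event. There are at most $(2P+1)^N$ words of length $N$. The probability that \eqref{eq:bad} occurs for some $\theta\in B_1$ and some $k\ge1$ is therefore at most
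\begin{equation*}
2\sum_{N\ge1}(2P+1)^Ne^{-\tau^2N}~\le~2\sum_{N\ge1}(\delta/3)^N~\le~\delta.
\end{equation*}
If none of these events occurs, then continuity and $\sum_{k\ge j}2^{-k}=2\cdot2^{-j}$ give, for every $\theta\in B_1$,
\begin{equation*}
|X_\theta|~\le~\sum_{k\ge1}|X_{\theta^k}-X_{\theta^{k-1}}|~\le~D\tau\sum_{k\ge1}2^{-k}N_k~=~2D\tau\sum_{j\ge1}2^{-j}\bigl(\norm{s_j}_1+1\bigr)~\le~4D\tau.\qedhere
\end{equation*}
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:ball}}

\begin{proof}
The columns of $\W^l-\Pi^l\W^l$ lie in $\ker(\G^l)^\perp$, and $\G^l$ maps this matrix to $\G^l\W^l$. Hence \eqref{eq:M} gives $\norm{\W^l}_1\le M\norm{\G^l\W^l}_1+\norm{\Pi^l\W^l}_1$. Summing over $l$ yields $\norm{\Theta}_1\le b\,\reg[\Theta]$.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:lip}}

\begin{proof}
Pass from $\Theta=(\W^L,\dots,\W^0)$ to $\Gamma=(\V^L,\dots,\V^0)$ by replacing $\W^l$ with $\V^l$ for $l=0,\dots,L$ in turn. The activations are $a$-Lipschitz and vanish at zero, and $\norm{\W z}_2\le\norm{\W}_2\norm{z}_2$. Thus step $l$ changes the output by at most
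\begin{equation*}
a^L\norm{\x}_2\,\norm{\W^l-\V^l}_2\prod_{j<l}\norm{\V^j}_2\prod_{j>l}\norm{\W^j}_2.
\end{equation*}
The $L$ factors in the two products sum to at most $\norm{\Gamma}_1+\norm{\Theta}_1\le2$. By the inequality of arithmetic and geometric means, their product is at most $(2/L)^L$. Finally, $\sum_l\norm{\W^l-\V^l}_2\le\sqrt{L+1}\,\norm{\Theta-\Gamma}_2$.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:tail}}

\begin{proof}
Expanding the exponential in \eqref{eq:noise} gives $\E u_i^{2k}\le k!\,\gamma^2K^{2k-2}\le k!\,\sigma^{2k}$ for $k\ge1$. From $e^{-z}\ge1-z$ we get $e^z\le z+2\cosh z-1$. Since $\E u_i=0$ and $(2k)!\ge2(k!)^2$ for $k\ge1$, every $s\in\R$ satisfies
\begin{equation*}
\E e^{su_i}~\le~1+2\sum_{k\ge1}\frac{k!\,(s\sigma)^{2k}}{(2k)!}~\le~e^{s^2\sigma^2}.
\end{equation*}
By independence, $\E\exp(s\sum_iv_iu_i)\le\exp(s^2\sigma^2\norm{v}_2^2)$. For $v\ne0$, Markov's inequality with $s=\pm t/(\sigma\norm{v}_2)$ bounds each of the two tails by $e^{t^2-2t^2}$. The case $v=0$ is trivial.
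\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Set $X_\Theta:=\frac2n\sum_iu_i\net_\Theta[\x_i]$, so that $X_0=0$. By Lemma~\ref{lem:lip}, this process is continuous on $B_1$, and for $\Theta,\Gamma\in B_1$ we have $X_\Theta-X_\Gamma=\sum_iv_iu_i$ with
\begin{equation*}
\norm{v}_2~\le~\frac{2c\norm{\x}_n}{\sqrt n}\,\norm{\Theta-\Gamma}_2.
\end{equation*}
Lemma~\ref{lem:tail} then gives \eqref{eq:incr} with $D=4\sigma c\norm{\x}_n/\sqrt n$. Homogeneity gives $X_{b\Theta}=b^{L+1}X_\Theta$. By Lemma~\ref{lem:ball}, Proposition~\ref{prop:max}, and \eqref{eq:lambda}, the effective noise therefore satisfies
\begin{equation}\label{eq:eff}
\sup_{\Omega\in\ball}|X_\Omega|~\le~4b^{L+1}D\sqrt{\log(9P/\delta)}~\le~\lambda
\end{equation}
with probability at least $1-\delta$.

Expanding the square shows that the objective in \eqref{eq:est} equals $\err^2[\kappa\net_\Omega]+\kappa(\lambda-X_\Omega)$ plus a term that does not depend on $(\kappa,\Omega)$. On the event \eqref{eq:eff}, we have $0\le\lambda-X_\Omega\le2\lambda$ throughout $\ball$. Hence, for all $\kappa\ge0$ and $\Omega\in\ball$,
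\begin{align*}
\err^2[\hat\kappa\net_{\hat\Omega}]~&\le~\err^2[\hat\kappa\net_{\hat\Omega}]+\hat\kappa(\lambda-X_{\hat\Omega})\\
&\le~\err^2[\kappa\net_\Omega]+\kappa(\lambda-X_\Omega)~\le~\err^2[\kappa\net_\Omega]+2\lambda\kappa.\qedhere
\end{align*}
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:ML}}

\begin{proof}
There is nothing to prove for $n=1$. For $n\ge2$, both $\log(2n)$ and $\log(2P)$ exceed one, so
\begin{equation*}
\log(9Pn)~\le~1+\log(2P)+\log(2n)~\le~3\log(2P)\log(2n).
\end{equation*}
Put $r:=\sqrt L\,(a/L)^L\norm{\x}_n$. Condition \eqref{eq:large} says that $b^{L+1}\le r\sqrt{\log(2n)}$. Together with $L+1\le2L$, this bounds the right side of \eqref{eq:lambda} at $\delta=1/n$ by
\begin{equation*}
16\sqrt6\,\sigma\,2^Lr^2\sqrt{\log(2P)}\,\frac{\log(2n)}{\sqrt n}.
\end{equation*}
Now $2^Lr^2=\sqrt2\,a^{2L}\norm{\x}_n^2(\sqrt2/L)^{2L-1}$ and $16\sqrt{12}<56$. Thus \eqref{eq:lambdaML} implies \eqref{eq:lambda}, and Theorem~\ref{thm:main} applies.
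\end{proof}

\subsubsection*{Proof of Corollary~\ref{cor:cases}}

\begin{proof}
It suffices to show that $M\le1$. If $\G^l=\boldsymbol0$ or $p_{l+1}=1$, then $\ker(\G^l)^\perp=\{0\}$. Otherwise, $\G^l=\A^l$ and $m:=p_{l+1}\ge2$. The entries of any $w\in\ker(\A^l)^\perp$ sum to zero, so $w_i=\frac1m\sum_j(w_i-w_j)$. Therefore $\norm{w}_1\le\frac2m\norm{\A^lw}_1\le\norm{\A^lw}_1$.
\end{proof}

\end{document}
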